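# Worst-case interactions of convex measures of statistical association

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex separation measurement yields a measure of association that increases with the available information. For the correlation ratio, Chatterjee's coefficient and kernel-based measures more is true: with independent inputs, the normalized measure splits into nonnegative interactions whose sum is at most one. We quantify the failure of this property for the other convex measures that can be normalized. Fix the law of the response, and let $m$ be the degree of the separation measurement as a polynomial in the conditional law. If $3\le m<\infty$, there are models with $n$ independent inputs whose absolute interactions sum to at least a constant times $\kappa_m^n$, where $\kappa_m=\max_{0\le\theta\le\pi/m}(2\cos^m\theta-\cos m\theta)\ge\sqrt2$. We prove a matching upper bound for finite-valued responses and, more generally, under a factorization condition, which an example shows cannot be dropped. If the separation measurement is not a polynomial, the worst-case sum is $3^{n-o(n)}$, and a single interaction can be as negative as $-2^{n-o(n)}$. This covers the total variation and Hellinger measures, and the squared Wasserstein measure of a normal response.

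**Keywords:** analysis of variance, convexity, interactions, optimal transport, statistical association

## 1 Introduction

An analyst who has measured how strongly a response $Y$ depends on inputs $X_1,\dots,X_n$ often wishes to attribute that dependence to individual inputs and their interactions. Let $\iota(Y,X_S)\in[0,1]$ be a normalized measure of the association of $Y$ with the inputs indexed by $S$. Inclusion–exclusion defines an interaction $\iota_A$ for every group $A$, and the interactions add up to the association with all inputs. Three properties bear on whether these numbers can be interpreted.

(i) *Information monotonicity*: adding an input to $S$ does not decrease $\iota(Y,X_S)$.

(ii) *Nonnegative decomposition*: with independent inputs, every $\iota_A$ is nonnegative, so that $\sum_A|\iota_A|\le1$.

(ii′) *Moderate decomposition*: with independent inputs, $\sum_A|\iota_A|$ has a bound that grows subexponentially in $n$.

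Property (i) concerns first differences of the set function $S\mapsto\iota(Y,X_S)$. Property (ii) extends it to differences of every order. Property (ii′) is a very weak substitute, which allows negative terms and a large amount of cancellation.

Borgonovo et al. (2025) study measures defined as the expected separation between the marginal and conditional laws of $Y$. They show that convexity of the separation measurement implies (i), and is equivalent to it under a regularity condition. Their class contains the coefficient of Chatterjee (2021), kernel-based measures, Csiszár divergences, and the optimal transport measures of Wiesel (2022) and Borgonovo et al. (2024).

Property (ii) is classical for the correlation ratio (Hoeffding, 1948; Sobol', 2001). It also holds for the Cramér–von Mises index (Gamboa et al., 2018) and for the squared maximum mean discrepancy (Da Veiga, 2021). Bect and Zhu (2026) identify the latter indices with those generated by regular quadratic uncertainty functionals. Da Veiga (2021) points out that no comparable decomposition is available for divergence-based indices. Il Idrissi et al. (2023) define interactions by Möbius inversion for general quantities of interest, and single out (ii) as a desirable property. Second differences are governed by the tensorization theory of $\Phi$-entropies (Latała & Oleszkiewicz, 2000; Chafaï, 2004; Boucheron et al., 2005), and information-theoretic interactions have long been known to take either sign (McGill, 1954). These works do not give the size of the interactions when (ii) fails. We therefore ask how much control of higher differences convexity provides.

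The answer involves the degree of the separation measurement as a polynomial in the conditional law. For every normalizable convex measure of degree at least three, we prove an exponential lower bound whose base depends only on the degree (Theorem 2.3). Thus even (ii′) fails. The bound is sharp up to a constant factor under a factorization condition, which is automatic for polynomials when $Y$ takes finitely many values (Theorem 2.5). In the non-polynomial case, the interactions reach the largest exponential rate compatible with $0\le\iota\le1$ (Theorem 2.6). Truncating the decomposition can produce errors almost as large as the lower bound (Corollary 2.7). A convex cubic example shows that the upper bound can fail without factorization (Proposition 2.8).

We then compute the degree for the main families. For the squared Wasserstein measure, we obtain the exact exponential rate for every square-integrable real response, and for square-integrable multivariate responses whose support has an interior point (Theorem 2.11). Section 3 gives a binary example in closed form. Proofs are in the Appendix.

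## 2 Degree and interactions

Section 2.1 introduces the quantities under study and states the general results. Section 2.2 applies them to specific measures.

### 2.1 Separation measurements and the growth of interactions

Let $Y$ be a non-constant random variable with law $\nu$ on a Polish space $\mathsf Y$. Let $\zeta$ be a convex separation measurement in the sense of Borgonovo et al. (2025), and write $\Phi=\zeta(\nu,\cdot)$. Thus $\Phi$ takes values in $(-\infty,+\infty]$, is weakly lower semicontinuous, vanishes at $\nu$, and is convex on the laws supported in $\operatorname{supp}\nu$. **Throughout, we assume that the measure can be normalized:**

$$0<\mathbb M:=\int\Phi(\delta_y)\,d\nu(y)<\infty,\qquad \iota(Y,X):=\frac{\mathbb E[\Phi(\mathbb P_{Y|X})]}{\mathbb M}.\tag{1}$$

We use two facts from Borgonovo et al. (2025, Theorems 2.5, 2.9, 2.10 and 2.13).

- **(F1)** The index $\iota(Y,X)$ lies in $[0,1]$ and depends on $X$ only through $\sigma(X)$. It is zero under independence, and one when $Y$ is a function of $X$.
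- **(F2)** If $\sigma(X^{(k)})$ increases to $\sigma(X)$, then $\iota(Y,X^{(k)})\to\iota(Y,X)$.

A *model with $n$ inputs* is a joint law of $(Y,X_1,\dots,X_n)$ in which $Y\sim\nu$ and the $X_i$ are mutually independent, with values in Polish spaces. It is *noiseless* if $Y$ is a function of $X=(X_1,\dots,X_n)$. We write $[n]=\{1,\dots,n\}$, and set $\iota(Y,X_\emptyset)=0$ and $0^0=1$.

**Definition 2.1 (Interactions).** The interaction of $A\subset[n]$ is

$$\iota_A:=\sum_{S\subset A}(-1)^{|A\setminus S|}\,\iota(Y,X_S).$$

For $w\ge0$, the *$w$-mass* of a model is $\sum_{A\ne\emptyset}w^{n-|A|}|\iota_A|$. Its supremum over all models with $n$ inputs is denoted by $\mathcal I_n(w)$.

Möbius inversion gives $\iota(Y,X)=\sum_A\iota_A$. The weight $w$ lets us treat two quantities together: $\mathcal I_n(1)$ is the worst-case sum of absolute interactions, and $\mathcal I_n(0)$ is the worst-case size of the single interaction $\iota_{[n]}$. By (F1), $|\iota_A|\le2^{|A|}$, and hence

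$$\mathcal I_n(w)\le(2+w)^n.\tag{2}$$

Let $\mathscr P_\nu$ be the set of probability measures $\rho$ with $\rho\le C\nu$ for some finite $C$. These are the laws that occur as conditional laws given a finite-valued variable.

**Definition 2.2 (Degree).** The degree $\deg\Phi$ is the least $m$ such that $t\mapsto\Phi((1-t)\rho_0+t\rho_1)$ is a polynomial of degree at most $m$ on $[0,1]$ for all $\rho_0,\rho_1\in\mathscr P_\nu$. If there is no such $m$, then $\deg\Phi=\infty$ and we call $\Phi$ non-polynomial.

Under (1), $\Phi$ is finite on $\mathscr P_\nu$ and $\deg\Phi\ge2$; see Appendix A.1. For $m\ge2$ and $w\in[0,1]$, define

$$\Lambda_m(w):=\max_{0\le\theta\le\pi/m}\big\{(1+w)\cos^m\theta-\cos m\theta\big\}.\tag{3}$$

The constant $\kappa_m$ of the abstract is $\Lambda_m(1)$. Maximizing in $\cos\theta$ gives

$$\Lambda_2(w)=1,\qquad\Lambda_3(w)=\frac2{\sqrt{3-w}},\qquad\Lambda_4(w)=\frac{9+w}{7-w}.$$

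Because $\cos^m(s/m)$ increases to one with $m$ for $s\in(0,\pi]$, the numbers $\Lambda_m(w)$ increase to $2+w$.

**Theorem 2.3 (Lower bound).** *Let $m\ge3$ be an integer with $\deg\Phi\ge m$, and let $w\in[0,1]$. There is $c>0$, depending on $\zeta,\nu,m,w$, such that*

$$\mathcal I_n(w)\ge c\,\Lambda_m(w)^n\qquad\text{for every }n.$$

*For all large $n$, there are noiseless models with uniform inputs on $[0,1]$ whose $w$-mass is at least $c\Lambda_m(w)^n$. For $w=0$, such models exist with either sign of $\iota_{[n]}$.*

The law of the response stays fixed as $n$ grows. In the construction, the conditional law moves along a short segment, at a position given by the cosine of a sum of random signs. Averaging over the phase isolates one harmonic, for which all terms of the inclusion–exclusion sum have the same sign.

For the converse we use the following condition. We write $\rho(B)=\int B\,d\rho$.

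**Definition 2.4 (Factorization).** The function $\Phi$ is *$m$-factorizable* if

$$\Phi(\rho)=\ell(\rho)+\rho(B_1)\rho(B_2)\cdots\rho(B_m),\qquad\rho\in\mathscr P_\nu.$$

Here $\ell$ is affine, and each $B_j$ is a uniformly bounded, weakly measurable function on $\mathsf Y$ whose values are operators $\mathcal K_j\to\mathcal K_{j-1}$. The $\mathcal K_j$ are separable real Hilbert spaces, with $\mathcal K_0=\mathcal K_m=\mathbb R$.

The main example is a mixture of products of moments,

$$\Phi(\rho)=\ell(\rho)+\int\prod_{j=1}^m\rho(\phi_{j,s})\,d\eta(s),\tag{4}$$

where $\eta$ is a finite Borel measure on a Polish space and the real functions $\phi_{j,s}(y)$ are jointly measurable and uniformly bounded. To factorize it, take $\mathcal K_j=L^2(\eta)$ for $0<j<m$, with multiplication operators as the middle factors. Terms of lower degree are included by taking some $\phi_{j,s}=1$.

**Theorem 2.5 (Upper bound).** *If $\Phi$ is $m$-factorizable, $m\ge2$, then for all $n$ and $w\in[0,1]$,*

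$$\mathcal I_n(w)\le\frac{\prod_{j}\sup_y\|B_j(y)\|}{\mathbb M}\;\Lambda_m(w)^n.$$

The proof reduces the case of one input to an inequality for successive orthogonal projections. The representation theorem of Christensen and Sinclair (1987) then passes to $n$ inputs without loss. Combining the bounds gives the following classification.

**Theorem 2.6 (Exact rates).** *Let $m=\deg\Phi$.*

1. *If $m=2$, all interactions are nonnegative, and $\mathcal I_n(w)=1$ for $w\in[0,1]$.*
2. *If $3\le m<\infty$ and $\Phi$ is $m$-factorizable, then for each $w\in[0,1]$ the ratio $\mathcal I_n(w)/\Lambda_m(w)^n$ is bounded away from zero and infinity. Factorizability is automatic when $Y$ takes finitely many values.*
3. *If $m=\infty$, then $\mathcal I_n(w)^{1/n}\to2+w$ for every $w\ge0$. There are also noiseless models with $\iota_{[n]}\le-2^{n-o(n)}$.*

Part 1 is the argument of Hoeffding (1948) and Da Veiga (2021), included for comparison. Together with Theorem 2.3 it exhibits a gap: the worst-case sum of absolute interactions either equals one for every $n$, or is at least a constant times $2^{n/2}$.

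Part 3 says that, for a non-polynomial measure, convexity and independence of the inputs do not improve the trivial bound (2) on the exponential scale. Discounting high orders does not restore boundedness either. Taking $w=1/t$ shows that the worst case of $\sum_At^{|A|}|\iota_A|$ is $(1+2t)^{n+o(n)}$ for every $t>0$.

In applications, the decomposition is often cut off at some order. In degree two, the resulting error lies in $[0,1]$ and decreases with the order. In higher degree it can be exponentially large.

**Corollary 2.7 (Truncation).** *Let $m\ge3$ be an integer with $\deg\Phi\ge m$. There is $c>0$ such that, for every $n\ge2$, some model with $n$ inputs and some $0\le k\le n$ satisfy*

$$\Big|\iota(Y,X)-\sum_{|A|\le k}\iota_A\Big|\ge\frac cn\,\Lambda_m(1)^n.$$

In degree two, convexity itself supplies the Hilbert space structure needed for the upper bound. In degree three it no longer does.

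**Proposition 2.8 (Factorization cannot be dropped).** *There are a compact metric space $\mathsf Y$, a law $\nu$ and a continuous convex separation measurement satisfying (1), with $\deg\Phi=3$, such that*

$$\liminf_{n\to\infty}\mathcal I_n(w)^{1/n}\ge\frac{5.44+1.69\,w}{\sqrt{20}}>\Lambda_3(w)\qquad\text{for every }w\in[0,1].$$

### 2.2 Rates for the main families

Table 1 collects the rates obtained in this subsection. The variable $U$ is uniform on $[0,1]$.

**Table 1.** Degree and worst-case exponential rates, under (1)

| Measure | Response | Degree | $\lim\mathcal I_n(0)^{1/n}$ | $\lim\mathcal I_n(1)^{1/n}$ |
|---|---|---|---|---|
| Chatterjee | real | 2 | 1 | 1 |
| Kernel-based | any | 2 | 1 | 1 |
| $\mathrm W_2^2$ | $U$ | 2 | 1 | 1 |
| $\mathrm W_2^2$ | $U^2$ | 3 | $2/\sqrt3$ | $\sqrt2$ |
| $\mathrm W_2^2$ | $U^3$ | 4 | $9/7$ | $5/3$ |
| $\mathrm W_2^2$ | non-degenerate normal in $\mathbb R^d$ | $\infty$ | 2 | 3 |
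| $\mathrm W_1$ | integrable in $\mathbb R^d$ | $\infty$ | 2 | 3 |
| Total variation, Hellinger | any | $\infty$ | 2 | 3 |
| Mutual information | discrete, finite entropy | $\infty$ | 2 | 3 |

#### 2.2.1 Chatterjee's coefficient and kernel-based separations

The Cramér–von Mises separation and the squared maximum mean discrepancy are squared Hilbert seminorms of $\rho-\nu$. They therefore have degree two.

Their good behaviour is unstable. Take a bounded continuous kernel, and a continuous $\phi:\mathsf Y\to[0,1]$ that is not constant on $\operatorname{supp}\nu$. Adding $\varepsilon\{\rho(\phi)^m-\nu(\phi)^m\}$ to the squared discrepancy gives a convex, $m$-factorizable separation of degree $m$. Its rate is $\Lambda_m(w)$ for every $\varepsilon>0$. In particular, the base in Theorem 2.3 cannot be increased for any response law.

#### 2.2.2 Csiszár divergences

**Proposition 2.9.** *The total variation and squared Hellinger separations have infinite degree for every non-constant $Y$. So does $\Phi(\rho)=\mathrm{KL}(\rho\,\|\,\nu)$, which yields the mutual information, for every non-constant discrete $Y$ of finite entropy. For total variation and each $w\ge0$, there is moreover $c>0$ with*

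$$\mathcal I_n(w)\ge c\,(2+w)^n/n\qquad\text{for every }n.\tag{5}$$

#### 2.2.3 Optimal transport-based separations

**Proposition 2.10.** *The degree is infinite, and (5) holds, in each of the following cases:*

1. *$\Phi=\mathrm W_1(\nu,\cdot)$ and $Y\in\mathbb R^d$ is integrable;*
2. *$Y$ takes finitely many values, and $\zeta$ is the optimal transport separation for a continuous nonnegative cost that vanishes exactly on the diagonal.*

For the quadratic cost, every degree from two upwards occurs.

**Theorem 2.11 (Squared Wasserstein measure).** *Let $Y\in\mathbb R^d$ be square-integrable and non-constant, and let $\Phi=\mathrm W_2^2(\nu,\cdot)$.*

1. *Let $d=1$, and let $Q$ be the quantile function of $Y$. If $Q$ is a polynomial of degree $m-1$ on $(0,1)$, then $\Phi$ has degree $m$ and is $m$-factorizable. If $Q$ is not a polynomial, then $\deg\Phi=\infty$.*
2. *If $d\ge2$ and $\operatorname{supp}\nu$ has an interior point, then $\deg\Phi=\infty$.*

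Theorem 2.6 gives the exact exponential rate in all these cases. For a continuously distributed real response, replacing $Y$ by its rank $F_Y(Y)$ makes all interactions nonnegative. In higher dimension, even the uniform law on a cube has $\mathcal I_n(1)=3^{n-o(n)}$.

## 3 An application: a binary response

The general results leave the constants unspecified. The next example shows that the effect can appear with few inputs. Let $X_1,\dots,X_n$ be independent uniform signs, and let $Y\in\{0,1\}$ satisfy

$$\mathbb P(Y=1\mid X)=\frac12+\frac12\sin\Big(\frac\pi4\sum_{i=1}^nX_i\Big).\tag{6}$$

Then $\mathbb P(Y=1)=1/2$. The total variation separation and all the separations $\mathrm W_p^p$ give the same index,

$$\iota(Y,X_S)=\mathbb E\,|2\,\mathbb P(Y=1\mid X_S)-1|.$$

Averaging over one input multiplies the sine by $\gamma=2^{-1/2}$. Hence $\iota(Y,X_S)=\gamma^{n-k}e_k$ for $|S|=k$, where $e_k=\mathbb E|\sin(\frac\pi4\sum_{i\le k}X_i)|$. We have $e_0=0$, $e_k=\gamma$ for odd $k$, and $e_k=1/2$ for even $k\ge2$. Equivalently,

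$$e_k=\frac{\sqrt2+1}4-\frac{\sqrt2-1}4(-1)^k-\frac12\,0^k.$$

For $|A|=k\ge1$, the binomial theorem gives

$$\iota_A=\gamma^{n-k}\Big\{\frac{\sqrt2+1}4(1-\gamma)^k-(-1)^k\Big(\frac{\sqrt2-1}4(1+\gamma)^k+\frac{\gamma^k}2\Big)\Big\}.$$

Interactions of odd order are positive and those of even order are negative. Summing their absolute values,

$$\sum_A|\iota_A|=\frac{(\sqrt2+1)^{n-1}-(\sqrt2-1)^{n-1}}4+2^{n/2-1}.$$

**Table 2.** Interactions in model (6)

| $n$ | 2 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| Sum of interactions | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Interaction of all inputs | −0.5 | −1 | −2.625 | ≈ −21.8 | ≈ −4,575 |
| Sum of absolute interactions | 1.5 | 5.5 | 24.5 | 712.5 | 4,685,171.5 |

With ten inputs, terms of total size 712.5 cancel to leave 0.5. In the same model, the correlation ratio also equals 0.5 and splits into nonnegative terms. Both measures satisfy zero-independence, max-functionality and information monotonicity for a binary response, so those properties do not distinguish the two behaviours.

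## 4 Conclusions

Convexity controls the first differences of a measure of association. We have shown that, for normalizable convex measures beyond degree two, no subexponential bound holds for higher differences, even with independent inputs and a fixed response law. We obtained the exact exponential rate for every such measure of a finite-valued response, for every non-polynomial measure, and for the squared Wasserstein measure of every square-integrable real response.

These are worst-case statements, and they leave intact the use of such measures to compare groups of inputs. They show that reading the associated interactions as shares of a total requires further assumptions on the model.

Two questions remain. For non-factorizable polynomials we have a lower bound, and an example that exceeds it, but not the largest possible rate. We have also not determined the degree of the entropic and logarithmic entropy-transport separations considered by Borgonovo et al. (2025).

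## Appendix: Proofs

We write $\mathbb E_S=\mathbb E[\,\cdot\mid X_S]$. Positive constants $c,C$ do not depend on the number of inputs and may change between occurrences.

### A.1 Preliminaries

*Reduction to finite inputs.* Discretize each input along refining finite partitions that generate its Borel $\sigma$-algebra. Independence is preserved, and all interactions converge by (F2). Upper bounds and sign conditions therefore need only be proved for finite-valued inputs. For those, all conditional laws belong to $\mathscr P_\nu$, and an affine part of $\Phi$ contributes nothing to interactions.

*Finiteness and degree.* Every $\rho\in\mathscr P_\nu$ is the conditional law of $Y$ given an event of positive probability in some model. Hence $\Phi(\rho)<\infty$ by (F1). If $\Phi$ were affine on $\mathscr P_\nu$, then $\iota$ would vanish for all finite-valued $X$. By (F2), this contradicts $\iota(Y,Y)=1$. Thus $\deg\Phi\ge2$.

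*Polynomials.* Suppose a function on a finite-dimensional convex set is a polynomial of degree at most $m$ on every segment. Then it is a polynomial of total degree at most $m$. Indeed, coordinatewise interpolation shows that it is a polynomial on a box in the relative interior. Restriction to a generic line bounds the total degree. The identity extends to the whole set along segments starting inside the box.

### A.2 Proof of Theorem 2.3

Choose $\rho_0,\rho_1\in\mathscr P_\nu$ such that, with $\rho_t=(1-t)\rho_0+t\rho_1$, the function $\varphi(t)=\Phi(\rho_t)$ is not a polynomial of degree less than $m$. It is finite, convex and lower semicontinuous, hence continuous on $[0,1]$.

Since $\mathcal I_1(w)=1$, we may assume $n\ge2$. Put $N=n-1$, and let $X_1,\dots,X_N$ be independent uniform signs. For $f:\{-1,1\}^N\to[0,1]$ and $\emptyset\ne A\subset[N]$, set

$$D_A(f)=\sum_{S\subset A}(-1)^{|A\setminus S|}\,\mathbb E\,\varphi(\mathbb E_Sf).$$

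**Step 1: from $f$ to a model.** Fix $p\in(0,1)$ with $p\rho_0\le\nu$ and $p\rho_1\le\nu$. Let $X_n$ be an independent Bernoulli($p$) variable. Given the inputs, let $Y$ have law $\rho_{f(X_1,\dots,X_N)}$ if $X_n=1$, and law

$$\rho'=\frac{\nu-p\rho_{\mathbb Ef}}{1-p}\in\mathscr P_\nu$$

otherwise. Then $Y\sim\nu$. For $S\subset[N]$,

$$\mathbb M\,\iota(Y,X_{S\cup\{n\}})=p\,\mathbb E\varphi(\mathbb E_Sf)+(1-p)\Phi(\rho').$$

Consequently,

$$\iota_A+\iota_{A\cup\{n\}}=\frac p{\mathbb M}D_A(f),\qquad\emptyset\ne A\subset[N].\tag{7}$$

The $w$-mass of this model is at least $\sum_Aw^{N-|A|}|\iota_{A\cup\{n\}}|$.

Form a second model with $n$ inputs by dropping $X_n$ and replacing $X_1$ with two independent uniform signs whose product is $X_1$. Observing just one of these signs gives no information. Each $\iota_A$, $A\subset[N]$, is therefore an interaction of the second model, with the index 1 replaced by both new indices when $1\in A$. The $w$-mass of the second model is at least $c_w\sum_Aw^{N-|A|}|\iota_A|$, where $c_w=\min(w,1)$ for $w>0$ and $c_0=1$. By (7), for every $w\ge0$,

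$$\mathcal I_n(w)\ge\frac{p\,c_w}{2\mathbb M}\sum_{\emptyset\ne A\subset[N]}w^{N-|A|}|D_A(f)|.\tag{8}$$

Moreover, the interactions of order $n$ in the two models add up to $pD_{[N]}(f)/\mathbb M$.

**Step 2: isolating a harmonic.** Let $Z$ have a smooth density supported in $(-\varepsilon,\varepsilon)$, and put $\psi(t)=\mathbb E\varphi(t+Z)$ for $t\in(\varepsilon,1-\varepsilon)$. For some choice of $\varepsilon$ and $Z$, there is a point $a$ with $\psi^{(m)}(a)\ne0$. Otherwise $\varphi$ would be a locally uniform limit of polynomials of degree less than $m$. By Taylor's formula,

$$G(r):=\frac1{2\pi}\int_0^{2\pi}\psi(a+r\cos\omega)\cos m\omega\,d\omega=\frac{\psi^{(m)}(a)}{2^m\,m!}\,r^m+O(r^{m+1}).$$

Choose $b>0$ so that $[a-b,a+b]\subset(\varepsilon,1-\varepsilon)$, and so that on $(0,b]$ the function $G$ has constant sign and $|G(r)|\ge cr^m$.

Fix $\theta\in[\pi/(2m),\pi/m]$, and put $\gamma=\cos\theta\in(0,1)$ and $\sigma=-\cos m\theta\ge0$. With $\omega$ uniform on $[0,2\pi]$ and independent of $Z$, consider the random function

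$$f(x)=a+Z+b\cos\Big(\omega+\theta\sum_{i\le N}x_i\Big).\tag{9}$$

It takes values in $[0,1]$. We write $\operatorname{Av}$ for the average over $(\omega,Z)$. For fixed $(\omega,Z)$,

$$\mathbb E_Sf=a+Z+b\gamma^{N-|S|}\cos\Big(\omega+\theta\sum_{i\in S}X_i\Big).$$

Shifting $\omega$, and using that $\psi(a+r\cos\omega)$ is even in $\omega$, we obtain

$$\operatorname{Av}\big[\cos m\omega\;\mathbb E\varphi(\mathbb E_Sf)\big]=G(b\gamma^{N-|S|})\;\mathbb E\cos\Big(m\theta\sum_{i\in S}X_i\Big)=G(b\gamma^{N-|S|})(-\sigma)^{|S|}.$$

Therefore

$$\operatorname{Av}[\cos m\omega\;D_A(f)]=(-1)^{|A|}\sum_{S\subset A}\sigma^{|S|}\,G(b\gamma^{N-|S|}).\tag{10}$$

There is no cancellation in this sum, so

$$\operatorname{Av}|D_A(f)|\ge\big|\operatorname{Av}[\cos m\omega\;D_A(f)]\big|\ge c\,\gamma^{m(N-|A|)}(\gamma^m+\sigma)^{|A|}.\tag{11}$$

The weighted sum of the right-hand sides over $A\ne\emptyset$ is $c\{((1+w)\gamma^m+\sigma)^N-(w\gamma^m)^N\}$. Some realization of $f$ does at least as well as the average. Hence (8) gives, for every $w\ge0$,

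$$\mathcal I_n(w)\ge c\,\big\{(1+w)\cos^m\theta-\cos m\theta\big\}^n.\tag{12}$$

For $w\le1$ and $0\le\theta\le\pi/(2m)$, the derivative of the expression in braces is

$$m\{\sin m\theta-(1+w)\cos^{m-1}\theta\,\sin\theta\}\ge m(\sin m\theta-\sin2\theta)\ge0.$$

The maximum in (3) is thus attained in $[\pi/(2m),\pi/m]$, and (12) proves the lower bound.

**Step 3: both signs.** Take $\theta$ optimal for $w=0$. Define $G_0$ like $G$, but without the factor $\cos m\omega$. Then

$$\operatorname{Av}D_{[N]}(f)=\sum_{j=0}^N\binom Nj(-1)^jG_0(b\gamma^j).$$

Since $\Lambda_m(0)>1$, there is $K$ with $1+\gamma^K<\Lambda_m(0)$. Expand the smooth function $G_0$ at zero with remainder $O(r^K)$. The monomial $r^k$ contributes $b^k(1-\gamma^k)^N=O(1)$, and the remainder contributes $O((1+\gamma^K)^N)$. Hence $\operatorname{Av}D_{[N]}(f)=o(\Lambda_m(0)^N)$.

Both $1+\cos m\omega$ and $1-\cos m\omega$ are probability densities with respect to $\operatorname{Av}$. By (11), for large $N$ there is therefore a realization with $D_{[N]}(f)\ge c\Lambda_m(0)^N$, and another with $D_{[N]}(f)\le-c\Lambda_m(0)^N$. The last sentence of Step 1 transfers each bound to a model.

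**Step 4: removing the noise.** Given any of these models, take uniform variables $U_1,\dots,U_n$, independent of each other and of $X$. Set $U=\sum_iU_i\bmod1$, and realize the response as $Y=g(X,U)$. Use the pairs $(X_i,U_i)$ as inputs. Each pair generates the same $\sigma$-algebra as a single uniform variable.

For $S\ne[n]$, the variable $U$ is independent of $(X,U_S)$, so the association with the inputs in $S$ is unchanged. Only $\iota_{[n]}$ changes, and by at most one. As $\Lambda_m(w)>1$, the bounds persist for large $n$ after reducing $c$. ∎

### A.3 Proof of Theorem 2.5

For finite sets $E_1,\dots,E_r$ and an array $\tau:E_1\times\dots\times E_r\to\mathbb C$, the completely bounded norm is

$$\|\tau\|_{\rm cb}=\sup\Big\|\sum_x\tau(x_1,\dots,x_r)\,F_1(x_1)\cdots F_r(x_r)\Big\|.$$

The supremum runs over square complex matrices $F_j(x)$ of any common size and of norm at most one. Unitary matrices suffice, because every such contraction is a convex combination of unitaries.

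We use the following case of the representation theorem for completely bounded multilinear maps (Christensen & Sinclair, 1987; Paulsen & Smith, 1987). Arunachalam et al. (2019) use that theorem in a different problem about polynomials on the discrete cube.

> There are Hilbert spaces $\mathcal H_1,\dots,\mathcal H_r$, mutually orthogonal projections $\{\pi_j(x)\}_{x\in E_j}$ on each $\mathcal H_j$, and contractions $V_j:\mathcal H_{j+1}\to\mathcal H_j$, with $\mathcal H_0=\mathcal H_{r+1}=\mathbb C$, such that
> $$\tau(x_1,\dots,x_r)=\|\tau\|_{\rm cb}\,V_0\,\pi_1(x_1)\,V_1\cdots\pi_r(x_r)\,V_r.$$

A standard consequence is a bound for products of arrays. Let $\tau_1,\dots,\tau_n$ have $r$ arguments each. Let $F_1,\dots,F_r$ be functions on the corresponding product sets, whose values are composable Hilbert space contractions. Then

$$\Big\|\sum_{x^1,\dots,x^r}\ \prod_{i=1}^n\tau_i(x_i^1,\dots,x_i^r)\;F_1(x^1)\cdots F_r(x^r)\Big\|\le\prod_{i=1}^n\|\tau_i\|_{\rm cb}.\tag{13}$$

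Indeed, insert the representation of each $\tau_i$. The sum becomes $\prod_i\|\tau_i\|_{\rm cb}$ times an alternating product of the contractions $(\bigotimes_iV_{i,j})\otimes I$ and the block-diagonal contractions $\sum_x(\bigotimes_i\pi_{i,j}(x_i))\otimes F_j(x)$.

The array that we need has one extra argument, placed second, which will carry the signs of the interactions.

**Lemma A.1.** *Let $\mu$ be a probability on a finite set $\Omega$, let $m\ge2$, and let $w\in[0,1]$. On $\Omega^m$, let $p=\mu^{\otimes m}$, and let $d$ be the law of $(X,\dots,X)$ for $X\sim\mu$. Define*

$$\tau(x^1,0,x^2,\dots,x^m)=w\,p(x),\qquad\tau(x^1,1,x^2,\dots,x^m)=d(x)-p(x).$$

*Then $\|\tau\|_{\rm cb}\le\Lambda_m(w)$.*

*Proof.* Let $F_1,\dots,F_m$ be unitary-valued functions on $\Omega$ with means $\bar F_j$, and let $W_0,W_1$ be unitary. We must bound the norm of

$$T=w\,\bar F_1W_0\bar F_2\cdots\bar F_m+\mathbb E[F_1W_1F_2\cdots F_m]-\bar F_1W_1\bar F_2\cdots\bar F_m.$$

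Fix unit vectors $\alpha,\beta$. We work in the vector-valued space $L^2(\mu)$, regarded as a real Hilbert space. Let $P$ be the expectation, which is the orthogonal projection onto the constants. Put

$$u=W_1^*F_1^*\alpha,\qquad v_k=F_k\cdots F_m\beta,\qquad z_m=v_m,\qquad z_k=F_kPz_{k+1}\quad(2\le k<m).$$

Write $v=v_2$ and $z=z_2$. Then $u$ and $v$ are unit vectors, $Pz=\bar F_2\cdots\bar F_m\beta$, and $\|Pu\|=\|\bar F_1^*\alpha\|$. Hence

$$\operatorname{Re}(\alpha^*T\beta)\le w\|Pu\|\|Pz\|-\langle Pu,Pz\rangle+\langle u,v\rangle.\tag{14}$$

If $z=0$, this is at most $1\le\Lambda_m(w)$. Assume $z\ne0$.

We follow the angles of the successive projections in the usual way. For $3\le k\le m$, let $\theta_k\in[0,\pi/2]$ be the angle between $z_k$ and $Pz_k$. Multiplication by $F_k$ preserves lengths and angles. The triangle inequality for angles therefore gives

$$\|z\|=\prod_{k=3}^m\cos\theta_k,\qquad\angle(z,v)\le\sum_{k=3}^m\theta_k.$$

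Let $e=z/\|z\|$, and set $\theta_1=\theta_2=\frac12\angle(-u,e)$. Using $2\|Pu\|\|Pe\|\le\|Pu\|^2+\|Pe\|^2$ and then $w\le1$, we find

$$\begin{aligned}w\|Pu\|\|Pe\|-\langle Pu,Pe\rangle&\le\frac{1+w}4\|P(u-e)\|^2-\frac{1-w}4\|P(u+e)\|^2\\&\le\frac{1+w}4\|u-e\|^2=(1+w)\cos\theta_1\cos\theta_2.\end{aligned}$$

Let $\theta$ be the mean of $\theta_1,\dots,\theta_m$. We have $\angle(-u,v)\le m\theta$. Also $\prod_k\cos\theta_k\le\cos^m\theta$, by the arithmetic–geometric mean inequality and concavity of the cosine on $[0,\pi/2]$. The right-hand side of (14) is thus at most

$$(1+w)\cos^m\theta-\cos\big(\min\{m\theta,\pi\}\big).$$

This expression decreases for $\pi/m\le\theta\le\pi/2$, so it is at most $\Lambda_m(w)$. ∎

To prove the theorem, take finite-valued inputs. Put $b_j=\sup_y\|B_j(y)\|$ and $F_j(x)=\mathbb P_{Y|X=x}(B_j)/b_j$. Let $p_i,d_i,\tau_i$ be the objects of Lemma A.1 for the law of $X_i$. Then

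$$v(S):=\mathbb E\big[(\mathbb E_SF_1)\cdots(\mathbb E_SF_m)\big]=\sum_{x^1,\dots,x^m}\ \prod_{i\in S}d_i\prod_{i\notin S}p_i\;F_1(x^1)\cdots F_m(x^m),$$

where $d_i$ and $p_i$ are evaluated at $(x_i^1,\dots,x_i^m)$. The Möbius transform $v_A$ of $v$ is the same sum with weight $\prod_{i\in A}(d_i-p_i)\prod_{i\notin A}p_i$. For $A\ne\emptyset$, we have $\mathbb M\,\iota_A=b_1\cdots b_m\,v_A$.

Identify $A$ with its indicator $e\in\{0,1\}^n$, and let $s(e)$ be the sign of $v_A$. Then

$$\sum_Aw^{n-|A|}|v_A|=\sum_{e,\,x^1,\dots,x^m}\ \prod_i\tau_i(x_i^1,e_i,x_i^2,\dots,x_i^m)\;F_1(x^1)\,s(e)\,F_2(x^2)\cdots F_m(x^m).$$

After complexifying the spaces $\mathcal K_j$, inequality (13) and Lemma A.1 bound this by $\Lambda_m(w)^n$. ∎

### A.4 Proofs of Theorem 2.6 and Corollary 2.7

*Theorem 2.6, part 1.* Take finite-valued inputs. By Appendix A.1, $\Phi$ is a convex quadratic polynomial on the convex hull of the conditional laws. On that set it equals an affine function plus $|T\rho|^2$, for an affine map $T$ into a Euclidean space. Let $\sum_Af_A$ be the Hoeffding decomposition of $T\mathbb P_{Y|X}$. Orthogonality gives $\mathbb M\,\iota_A=\mathbb E|f_A|^2\ge0$ for $A\ne\emptyset$. Hence $\mathcal I_n(w)\le1$ for $w\le1$. Equality holds for $Y=g(\sum_iU_i\bmod1)$ with independent uniform inputs, because then $\iota_{[n]}=1$.

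*Part 2.* Combine Theorems 2.3 and 2.5. If $Y$ is finite-valued, Appendix A.1 shows that $\Phi$ is a polynomial of degree $m$ in the masses $\rho(\{y\})$. It therefore has the form (4).

*Part 3.* Apply (12) with $\theta=\pi/m$, for each $m\ge3$. This gives

$$\liminf_n\mathcal I_n(w)^{1/n}\ge1+(1+w)\cos^m(\pi/m).$$

Let $m\to\infty$ and use (2). The assertion about negative interactions follows from Theorem 2.3 by letting $m$ grow sufficiently slowly with $n$. ∎

*Corollary 2.7.* The function (9) is symmetric, so $D_A(f)$ depends only on $|A|$. By (11), with $\theta$ optimal for $w=1$, some realization and some $1\le k\le N$ satisfy

$$\Big|\sum_{|A|=k}D_A(f)\Big|\ge c\,\Lambda_m(1)^n/n.$$

Let $\Sigma_j$ be the sum of the interactions of order $j$ in the first model of Step 1. Let $\Sigma'_j$ be the same sum when the input $X_n$ is replaced by a constant and $Y$ is left unchanged. By (7),

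$$\frac p{\mathbb M}\sum_{|A|=k}D_A(f)=\Sigma'_k+\Sigma_{k+1}-\Sigma'_{k+1}.$$

Each term on the right is a difference of two consecutive truncation errors in one of these models. One of the six errors has the required size. ∎

### A.5 Proof of Proposition 2.8

Let $E=\{1,\dots,100\}$. For $y_1,y_2,y_3\in E$, let $\delta_{ij}$ indicate $y_i=y_j$, and let $\delta_{123}$ indicate that all three are equal. Define kernels

$$a=2+2\delta_{23}-\delta_{12}-\delta_{13}+2\delta_{123},\qquad k=-\tfrac74+2(\delta_{12}+\delta_{13}+\delta_{23})-\tfrac12\delta_{123}$$

on $E^3$, and $l=(4+\delta_{12})/5$ and $r=(1+\delta_{12})/2$ on $E^2$. We regard kernels as multilinear forms on signed measures, and identify a point with its Dirac mass.

Fix $y\in E$. Describe a signed measure $h$ by its total mass, its mass at $y$, and its remaining masses. In these redundant coordinates, the forms $a(y,\cdot,\cdot)$, $k(y,\cdot,\cdot)$ and $a(\cdot,y,\cdot)$ are represented by

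$$\begin{pmatrix}2&-1\\-1&4\end{pmatrix}\oplus2I,\qquad\begin{pmatrix}-7/4&2\\2&3/2\end{pmatrix}\oplus2I,\qquad\begin{pmatrix}2&2\\-1&1\end{pmatrix}\oplus(-I).$$

The sum and the difference of the first two matrices are positive semidefinite. The forms $10l$ and $2r$ are represented by $D=\operatorname{diag}(8,2,\dots,2)$ and by the identity, and $D^{-1/2}$ times the third matrix is a contraction. With $\lambda=\sqrt{20}$, it follows that

$$|k(y,h,h)|\le a(y,h,h),\qquad|a(h,y,h')|\le\lambda\,l(h,h)^{1/2}\,r(h',h')^{1/2}.\tag{15}$$

Let $a_n,k_n,l_n,r_n$ be the $n$-fold tensor powers, which are kernels on $E^n$. Each inequality in (15) says that a bilinear form is a contraction relative to given inner products. Tensor products of contractions are contractions. Hence (15) holds for the tensor powers at every $y\in E^n$, with $\lambda^n$ in place of $\lambda$.

For a probability $\rho$ on $E^n$, set

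$$\Phi_n(\rho)=\lambda^{-n}\big\{\tfrac13k_n(\rho,\rho,\rho)+a_n(\rho,\rho,\rho)\big\}+l_n(\rho,\rho)+r_n(\rho,\rho).$$

The kernel $k$ is symmetric, and $a$ is symmetric in its last two arguments. Half the second derivative of $\Phi_n$ in direction $h$ is therefore

$$\lambda^{-n}\{k_n(\rho,h,h)+a_n(\rho,h,h)+2a_n(h,\rho,h)\}+l_n(h,h)+r_n(h,h).$$

This is nonnegative, as is seen by integrating the tensorized inequalities against $\rho$. Thus $\Phi_n$ is convex. Since $|a|,|k|\le4<\lambda$ and $|l|,|r|\le1$, we also have $|\Phi_n|\le4$.

Let $\mathsf Y=\prod_{n\ge1}E^n$, with the uniform product law $\nu$. Writing $\rho^{(n)}$ for the marginal on the $n$th block, define

$$\zeta(\nu',\rho)=\sum_{n\ge1}n^{-2}\{\Phi_n(\rho^{(n)})-\Phi_n(\nu'^{(n)})\}.$$

This is a bounded, continuous, convex separation measurement of degree at most three.

Take as inputs the $n$ coordinates of the $n$th block of $Y$. The other blocks contribute nothing to the interactions. Suppose a kernel has constant diagonal value $q_1$ and mean $q_0$ under independent uniform arguments. Its tensor power then contributes $q_0^{n-|A|}(q_1-q_0)^{|A|}$ to the Möbius transform at $A$.

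For $k$, we have $q_0=-1.69005$ and $q_1-q_0=5.44005$. For each of $a/\lambda$, $l$ and $r$, we have $0\le q_0\le q_1\le1$, so its contributions have total absolute value at most one. Hence, for $w\in[0,1]$,

$$n^2\,\mathbb M\,\mathcal I_n(w)\ge\frac{(5.44005+1.69005w)^n-(1.69005w)^n}{3\lambda^n}-3.$$

The same calculation shows that the unnormalized measure is not identically zero, so $\mathbb M>0$. The stated lower limit follows. It exceeds $\Lambda_3(w)$ at $w=0$ and at $w=1$, and hence on $[0,1]$ because $\Lambda_3$ is convex. Finally, the degree is exactly three by part 1 of Theorem 2.6. ∎

### A.6 Proofs of Propositions 2.9 and 2.10

Choose a Borel set $B$ with $q=\nu(B)\in(0,1)$, and put $\rho_t=t\,\nu(\cdot\mid B)+(1-t)\,\nu(\cdot\mid B^c)$. Along this segment, the total variation, squared Hellinger and Kullback–Leibler separations equal, respectively,

$$|t-q|,\qquad1-\sqrt{tq}-\sqrt{(1-t)(1-q)},\qquad t\log\frac tq+(1-t)\log\frac{1-t}{1-q}.$$

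None of these is a polynomial. Kantorovich–Rubinstein duality gives $\mathrm W_1(\nu,\rho_t)=|t-q|\,\mathrm W_1(\rho_0,\rho_1)$. For a finite-valued response, linear programming duality shows that a transport separation is piecewise affine on $\mathscr P_\nu$, and by Appendix A.1 it is not affine.

In every case for which (5) is claimed, there is thus a segment on which $\varphi(t)$ equals an affine function plus $C_0|t-a|$ for $|t-a|\le b$, with $C_0,b>0$ and $[a-b,a+b]\subset[0,1]$. Repeat Step 2 of Appendix A.2 with $Z=0$, $m=4\lceil\sqrt N\rceil$ and $\theta=\pi/m$. The derivation of (10) does not use smoothness. The Fourier series of $|\cos\omega|$ gives

$$G(r)=\pm\frac{2C_0\,r}{\pi(m^2-1)}.$$

Here $\sigma=1$ and $\gamma^N\ge1-\pi^2/32>1/2$. Equation (10) yields $\operatorname{Av}|D_A(f)|\ge c\,2^{|A|}/N$, and (8) gives (5). ∎

### A.7 Proof of Theorem 2.11

Translate so that $0\in\operatorname{supp}\nu$. For $a,b\in\operatorname{supp}\nu$ and $s,t\ge0$ with $s+t\le1$,

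$$\Phi\big(s\delta_a+t\delta_b+(1-s-t)\delta_0\big)=\mathbb E|Y|^2+s|a|^2+t|b|^2-2H(s,t),$$

where

$$H(s,t)=\max\int\{\langle a,y\rangle\phi_1(y)+\langle b,y\rangle\phi_2(y)\}\,d\nu(y).$$

The maximum runs over $\phi_1,\phi_2\ge0$ with $\phi_1+\phi_2\le1$, $\nu(\phi_1)=s$ and $\nu(\phi_2)=t$. In particular, $H(s,0)=\int_{1-s}^1Q_a$, where $Q_a$ is the quantile function of $\langle a,Y\rangle$.

Suppose that $\deg\Phi\le m<\infty$. A Dirac mass at a point of the support is the $\mathrm W_2$-limit of the laws obtained by conditioning $\nu$ on shrinking balls, and these laws belong to $\mathscr P_\nu$. Hence $H$ is a pointwise limit of polynomials of degree at most $m$, and is itself such a polynomial. It follows that

$$Q_a\text{ is a polynomial of degree at most }m-1\quad\text{for every }a\in\operatorname{supp}\nu.\tag{16}$$

*Part 1.* We may arrange that the support contains $0$ and some $a>0$. By (16), finite degree forces $Q$ to be a polynomial, with $\deg\Phi\ge1+\deg Q$.

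Conversely, let $Q$ be a polynomial of degree $m-1$. The support is then a bounded interval $[\alpha,\beta]$. The quantile function of $\rho\in\mathscr P_\nu$ is

$$Q_\rho(u)=\alpha+\int_\alpha^\beta\mathbf 1\{\rho((-\infty,s])<u\}\,ds.$$

Insert this into the cross term of $\Phi(\rho)=\int_0^1(Q-Q_\rho)^2$. With $R(u)=\int_0^uQ$, we get

$$\Phi(\rho)=\ell(\rho)+2\int_\alpha^\beta R\big(\rho((-\infty,s])\big)\,ds$$

for an affine $\ell$. Since $R$ has degree $m$, this is of the form (4). Thus $\Phi$ is $m$-factorizable and has degree $m$.

*Part 2.* Take $0$ in the interior of the support, and suppose that the degree is finite. By (16), the support is bounded. Choose a small $a\ne0$, and then $b$ linearly independent of $a$ and very close to $-a$, both in the support. We can arrange that, for some $0<\varepsilon<\min(|a|^2,|b|^2)$, we have $|\langle a+b,y\rangle|<\varepsilon$ throughout the support.

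The sets $\{\langle a,y\rangle>\varepsilon\}$ and $\{\langle b,y\rangle>\varepsilon\}$ then have positive probability and are disjoint within the support. For small $s,t$, the optimizers for $H(s,0)$ and $H(0,t)$ are carried by these two sets, so

$$H(s,t)=H(s,0)+H(0,t).$$

As $H$ is a polynomial, this identity holds on the whole triangle.

Now take $s=\nu\{\langle a,y\rangle>0\}$ and $t=1-s$. An optimal pair for $H(s,t)$ must attain $H(s,0)$ and $H(0,t)$ separately. The first requirement forces $\phi_1=\mathbf 1\{\langle a,y\rangle>0\}$ almost everywhere, and then $\phi_2=1-\phi_1$.

Thus $\phi_2=1$ where both $\langle a,y\rangle$ and $\langle b,y\rangle$ are negative, and $\phi_2=0$ where both are positive. Both sets have positive probability, because $a,b$ are linearly independent and $0$ is interior to the support. Moving some mass of $\phi_2$ from the first set to the second strictly increases $\int\langle b,y\rangle\phi_2\,d\nu$. So $\phi_2$ does not attain $H(0,t)$, a contradiction. ∎
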